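\documentclass[aps,onecolumn,notitlepage,floatfix]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cL}{\mathcal L}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\EE}{\mathbb E}
\newcommand{\sU}{\mathsf U}

\begin{document}

\title{Consensus time and phase diagram of the two-rate Naming Game}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the two-rate Naming Game, recently proposed as a model of Large Language Model (LLM) populations, a listener accepts a known word with probability $\pi$ and an unknown word with probability $\phi$. Its ordering condition $3\pi-2\phi-1>0$ was derived for two competing words, although the game creates of order $N$ of them. We analyse the full stochastic process on the complete graph, with an unlimited vocabulary, empty initial inventories and constant rates with $0<\phi<1$, as $N\to\infty$. We prove that the two-word line is the exact phase boundary. Above it, consensus takes $(K+o(1))\,N^{3/2}/\sqrt{\ln N}$ interactions, with an explicit amplitude $K(\pi,\phi)$. Below it, consensus takes exponentially long. We also find a second, strictly lower critical line. Between the two lines one word still reaches a finite fraction of the population, at the time given by the same formula. Below both, $N^{1/2+o(1)}$ words coexist from step $N^{3/2}$ up to any fixed power of $N$. Throughout the ordered region with $0<\phi<1$, the listener's rates therefore set the amplitude of the consensus time and leave its exponent unchanged.
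\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The Naming Game (NG) is a standard model of how pairwise exchanges produce a shared convention~\cite{steels,sharp,review}. Agents invent words, pass them on, and discard the alternatives when a conversation succeeds. Simulations and scaling arguments on the complete graph led to the estimate $t_c\sim N^{3/2}$ for the consensus time~\cite{sharp}. Baronchelli, Dall'Asta, Barrat and Loreto~\cite{beta} let a success trigger the update only with some probability. They located a transition at the value $1/3$ from the two-word equations, and observed numerically a sequence of fragmented states below it.

Populations of LLM agents also form conventions~\cite{ashery}. De Nobili, Iyer, Codello and Burioni~\cite{source} showed that an LLM listener is described, to a first approximation, by two rates: the probability $\pi$ of accepting a word that it holds, and the probability $\phi$ of accepting one that it does not hold. From the two-word sector they obtained the ordering condition
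\begin{equation}
 R\equiv3\pi-2\phi-1>0,\qquad\text{i.e.}\qquad \pi>\pi_c(\phi)=\frac{1+2\phi}{3}.
 \label{eq:R}
\end{equation}
For their most permissive listener and $50\le N\le150$, the effective exponent of $t_c$ rose from about $1.3$ to about $2.0$ with the decoding temperature. They left open whether this signals a change of universality class, how $t_c$ depends on $R$, and what the fragmented states look like.

These questions concern the passage from order $N$ words to one, and that passage has been the obstacle to a rigorous theory. For the deterministic NG, Foxall~\cite{foxall} proved $t_c\ge N^{3/2-o(1)}$ and analysed the final two-word stage, leaving aside the collapse in between. Lanchier~\cite{lanchier} studied a biased two-word game. More is known for 3-Majority dynamics, in which each agent holds a single opinion. There the worst-case consensus time is $N^{3/2}$ updates up to logarithms, and $N^{3/2}/\sqrt{\ln N}$ appears as a lower bound~\cite{cooper,shimizu,darchivio}. Those proofs start from an exact drift formula for the opinion frequencies. In the NG the frequencies do not form a closed system, because the fate of a word depends on the inventories that carry it.

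In this work we follow the two-rate game with $0<\phi<1$ through all its stages. Our main contributions are:
\textit{(i)}~an explicit weighting of inventories under which each word, while all words are rare, obeys a one-dimensional stochastic equation;
\textit{(ii)}~the law $t_c\simeq KN^{3/2}/\sqrt{\ln N}$ for $R>0$, with its exact amplitude;
\textit{(iii)}~a proof that $R=0$ is the phase boundary for an unlimited vocabulary, based on a monotonicity property and an exact identity for one word competing against many;
\textit{(iv)}~a second critical line, below which about $\sqrt N$ words coexist for all polynomial times.

Several tools are borrowed. The weights are reproductive values in the sense of multitype branching processes~\cite{athreya}. The rare fluctuation that selects the winner is treated with the Hamilton--Jacobi method~\cite{fw} and a comparison of exponential tilts as in the G\"artner--Ellis theorem~\cite{dz}. Following the gap between two competitors is a standard device for majority dynamics~\cite{cooper,shimizu}, as is monotone coupling for particle systems~\cite{liggett}.

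\section{Model}
\label{sec:model}

Each of $N$ agents has an inventory $P_i$, a finite set of words. At every step an ordered pair of distinct agents, a speaker $i$ and a listener $j$, is drawn uniformly. A speaker with an empty inventory first invents a new word and stores it. The speaker transmits a uniformly chosen $w\in P_i$. The listener answers YES with probability $\pi$ if $w\in P_j$, and with probability $\phi$ otherwise. After YES both inventories become $\{w\}$. After NO the listener's inventory becomes $P_j\cup\{w\}$. This is the constant-rate rule of Ref.~\cite{source}.

We fix $0<\phi<1$ and $0\le\pi\le1$ and start from empty inventories. The proofs also allow some or all agents to start with one private word. There are at most $N$ words, which we label by their inventors. We write $N_d(t)$ for the number of distinct words after $t$ steps, $t_c$ for the first step at which all inventories equal the same singleton, and $t^{(s)}$ for the first step at which some word is held by at least $sN$ agents. An event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$.

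The main theorem counts steps. In the proofs time is continuous and each ordered pair interacts at rate $1/N$, so a unit of time corresponds to $(1+o(1))N$ steps.

\section{Microscopic decomposition}
\label{sec:micro}

\subsection{The weight of a word}

Put $\epsilon=1-\phi$, $\delta=\pi-\phi$ and $r=\epsilon/(1+\phi)$, so that $R=3\delta-\epsilon$. While all words are rare, nearly every interaction is out-inventory. An inventory is then reset to size one at rate $2\phi$ and grows by one word at rate $\epsilon$. Its stationary size distribution $\rho$, and the weight $v_k$ that we give to a word in an inventory of size $k$, are
\begin{equation}
 \rho_k=(1-r)r^{k-1},\qquad
 v_k=\sum_{j\ge0}\frac{r^j}{k+j}=\frac1k+rv_{k+1}\qquad(k\ge1).
 \label{eq:v}
\end{equation}
In particular $v_1=-r^{-1}\ln(1-r)$. Three constants will govern the dynamics:
\begin{equation}
 \vartheta=\frac{1+3\phi}{4\phi},\qquad
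 \Lambda=\frac{\delta(4v_1-4+r)-\epsilon r}{2(1-r)},\qquad
 \Sigma=2+2\phi(v_1-1)^2 .
 \label{eq:constants}
\end{equation}
We abbreviate $c=\Lambda/\vartheta^2$ and $\sigma^2=\Sigma/\vartheta$.

Let $n_k$ be the fraction of agents with $k$ words, and $X^w_k$ the number of agents with $k$ words who hold $w$. The number of holders of $w$, its speaking rate and its weight are
\[
 H^w=\sum_kX_k^w,\qquad S^w=\sum_k\frac{X^w_k}{k},\qquad V^w=\sum_kv_kX^w_k .
\]
We have $S^w\le V^w\le S^w/(1-r)$, and $\sum_wS^w=N$ once no inventory is empty. Finally, set
\[
 V^*=\max_wV^w,\qquad \gamma=\frac1{N^2}\sum_w(V^w)^2,\qquad
 \mu=\frac1{\sqrt N}+\frac{V^*}N,\qquad \chi^w=1+\sqrt{V^w}+\mu V^w .
\]

\subsection{Fluctuation bounds}

Fix $A\ge2$ and put $\lambda=\ln N$, $L=\lceil\lambda^2\rceil$ and $t_0=3L$. Positive constants $b$ and $C$ may change from line to line, $\tO$ hides a power of $\lambda$, and all estimates are uniform in words and times.

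For an observable $f$, let $\cL f$ be its drift and $M^f$ its martingale part. Let $\Gamma(f,f')$ be the covariance rate, and $\Gamma(f)=\Gamma(f,f)$. If the jumps of $f$ are at most $\Delta$ and $0<\theta\le1/\Delta$, then $\exp(\pm\theta M^f-\theta^2\int\Gamma(f))$ are supermartingales, because $e^y\le1+y+y^2$ for $|y|\le1$. Hence, for a stopping time $t'$ and outside an event of probability $2e^{-L}$,
\begin{equation}
 |M^f(t)-M^f(t')|\le \frac L\theta+\theta\int_{t'}^t\Gamma(f)\qquad\text{for all }t\ge t'.
 \label{eq:exp}
\end{equation}
A union bound over $\theta=1/(j\Delta)$, $1\le j\le N^A$, gives, up to time $N^A$,
\begin{equation}
 |M^f(t)-M^f(t')|\le2L\Bigl[\Delta+\Bigl(\int_{t'}^t\Gamma(f)\Bigr)^{1/2}\Bigr].
 \label{eq:noise}
\end{equation}
We use these bounds for polynomially many observables, with $t'$ an integer or an interaction time, so w.h.p.\ they all hold together. Every out-inventory message collapses the listener with probability $\phi$. Thus w.h.p.\ no inventory exceeds size $L$ before time $N^A$, so that $H^w\le LS^w$. Also, w.h.p.\ no inventory is empty after time $L$. Whenever we use these facts, the process is understood to be stopped at their first violation or at time $N^A$.

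The \emph{window} of a time $t\ge L$ is $I_t=[t_-,t]$, with $t_-=\lfloor t\rfloor-L$. Suppose a vector observable $Z$ has drift $\mathcal G(t)Z+f$, where $\mathcal G(t)$ and its propagator $\mathcal P$ are bounded. Variation of constants, applied path by path to $Z-M^Z$, gives
\begin{equation}
 Z(t)=\mathcal P(t,t_-)Z(t_-)+\int_{I_t}\mathcal P(t,t')f(t')\,dt'
 +O\Bigl(L\sup_{I_t}\|M^Z-M^Z(t_-)\|\Bigr).
 \label{eq:duhamel}
\end{equation}
Our vectors have $O(L)$ nonzero coordinates, so Eq.~\eqref{eq:noise} controls the last term. If $\mathcal P$ decays exponentially, the first term is smaller than any power of $N$.

\subsection{Drift and noise of a single word}

\begin{proposition}
\label{prop:dilute}
At time $t_0$ we have $V^*=\tO(1)$. From then until $V^*$ first exceeds $2N^{0.9}$, there is an adapted process $g$, the same for all words, such that
\begin{align}
 \cL V^w&=\frac cN(V^w)^2+gV^w+\tO(\mu\chi^w),\label{eq:drift}\\
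 \Gamma(V^w,V^u)&=\sigma^2V^w\one\{u=w\}+\tO(\chi^w).\label{eq:cov}
\end{align}
Moreover $|\cL V^w|=\tO(\mu V^w)$, $bV^w\le\Gamma(V^w)\le CV^w$, and $V^w$ varies by $\tO(\chi^w)$ over $I_t$. The common rate satisfies
\begin{equation}
 |g|\le C(\|n-\rho\|_2+\gamma)=\tO(N^{-1/2}+\gamma),\qquad
 \cL\|n-\rho\|_2^2\le-2\phi\|n-\rho\|_2^2+C(\gamma^2+N^{-1}).
 \label{eq:g}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:dilute}. The sign of $c$ decides whether popular words gain or lose ground. The errors in Proposition~\ref{prop:dilute} matter for words of small weight, but such words carry little mass.

\begin{lemma}
\label{lem:small}
Fix $\eta>0$ and let $m\ge1$. If Proposition~\ref{prop:dilute} applies and $\mu\le N^{-\eta}/m$ up to a stopping time $\zeta$, then
$\EE\int_{t_0}^\zeta\sum_wV^w\one\{V^w\le m\}\,dt\le CmN$.
\end{lemma}

\begin{proof}
Let $\psi(V)=m(1-e^{-V/m})$. The jumps of $V^w$ are bounded, so Taylor's formula gives
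\[
 \cL\psi(V^w)\le V^we^{-V^w/m}\bigl[\tO(\mu)-b/m\bigr]\le-\frac b{2m}V^we^{-V^w/m}.
\]
Sum over $w$, integrate, and use $0\le\sum_w\psi(V^w)\le CN$.
\end{proof}

\section{Results}
\label{sec:results}

The coefficient $\Lambda$ is positive exactly above the line
\begin{equation}
 \pi_\infty(\phi)=\phi+\frac{(1-\phi)\,r}{4v_1-4+r}.
 \label{eq:piinf}
\end{equation}
Since $v_1>1+r/2$, we have $\phi<\pi_\infty(\phi)<\pi_c(\phi)$. For $\pi>\pi_\infty(\phi)$ define
\begin{equation}
 K(\pi,\phi)=\sqrt{\frac{(B\vartheta)^3}{2\Lambda\Sigma}}=\sqrt{\frac{B^3}{2c\sigma^2}},\qquad
 B=\int_0^\infty\frac{dy}{\sqrt{y+y^4}}=2.804\ldots
 \label{eq:K}
\end{equation}

\begin{theorem}
\label{thm:main}
Consider the game of Sec.~\ref{sec:model} with fixed $0<\phi<1$ and $0\le\pi\le1$, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] If $\pi>\pi_c(\phi)$, then
\[
 \frac{\sqrt{\ln N}}{N^{3/2}}\;t_c\longrightarrow K(\pi,\phi)\qquad\text{in probability.}
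\]
\item[(b)] If $\pi<\pi_c(\phi)$, there is $b>0$ such that $t_c\ge e^{bN}$ w.h.p.
\item[(c)] If $\pi>\pi_\infty(\phi)$, there is $s_0>0$ such that $t^{(s)}\sqrt{\ln N}/N^{3/2}\to K(\pi,\phi)$ in probability for every fixed $s\in(0,s_0)$. If $\pi\ge\pi_c(\phi)$, one can take $s_0=1$.
\item[(d)] If $\pi<\pi_\infty(\phi)$, then for all fixed $\eta>0$ and $A\ge2$, w.h.p.\ no word is held by more than $N^{1/2+\eta}$ agents during the first $N^A$ steps, and
\[
 N^{1/2-\eta}\le N_d(t)\le N^{1/2+\eta}\qquad\text{for all }N^{3/2}\le t\le N^A .
\]
\end{enumerate}
\end{theorem}

The two lines thus separate three regimes: consensus, a macroscopic word without consensus, and coexistence of about $\sqrt N$ rare words. Table~\ref{tab:values} gives numerical values.

\begin{table}[t]
\caption{\label{tab:values}The two critical lines, and the amplitude $K$ at the two ends of the ordered range, from Eqs.~\eqref{eq:R}, \eqref{eq:piinf} and \eqref{eq:K}.}
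\begin{ruledtabular}
\begin{tabular}{ccccc}
$\phi$ & $\pi_\infty$ & $\pi_c$ & $K(\pi_c,\phi)$ & $K(1,\phi)$\\
\colrule
$0.04$ & $0.150$ & $0.360$ & $12.4$ & $6.15$\\
$0.20$ & $0.364$ & $0.467$ & $8.99$ & $3.62$\\
$0.50$ & $0.639$ & $0.667$ & $20.6$ & $5.69$\\
\end{tabular}
\end{ruledtabular}
\end{table}

Section~\ref{sec:scaling} shows that for $\Lambda>0$ exactly one word escapes from the crowd, and determines when. Section~\ref{sec:meanfield} follows that word to macroscopic size and proves part~(c). Section~\ref{sec:final} proves the other three parts.

\section{Finite-size scaling}
\label{sec:scaling}

In this section $\Lambda>0$. We use the scales
\[
 t_N=\sqrt{N/\lambda},\qquad J=\sqrt{N\lambda},\qquad x^w=V^w/J,\qquad\tau=(t-t_0)/t_N .
\]
The mechanism is as follows. In these units Proposition~\ref{prop:dilute} describes a drift $cx^2$, which blows up in finite time, and a weak noise of variance $\sigma^2x/\lambda$. About $N^{1/2}$ words survive to times of order $t_N$. Each blows up by time $\tau$ with probability about $N^{-K^2/(2\tau^2)}$, so the first should do so at $\tau=K$. We now prove this.

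\begin{proposition}
\label{prop:nucleation}
Let $\Lambda>0$ and $\eta>0$. W.h.p., $V^*=\tO(\sqrt N)$ up to time $(1-\eta)Kt_N$, and $V^*$ first reaches $N^{0.9}$ at a time $t_2\le(1+3\eta)Kt_N$. On the window $I_{t_2}$ one word $a$ has $V^a\ge N^{0.9}/2$, and all others have $V^w\le3N^{0.58}$.
\end{proposition}

\subsection{Test functions}

For $E>0$ let $p_E(x)$ be the positive root of $cx^2p+\frac12\sigma^2xp^2=E$, and let $W_E$ be its integral:
\[
 p_E(x)=\frac{2E}{cx^2+\sqrt{c^2x^4+2\sigma^2Ex}},\qquad W_E(x)=\int_0^xp_E .
\]
The function $p_E$ decreases in $x$, while $x^2p_E$ increases and $xp_E$ is bounded. As functions of $E$, $p_E$ increases and $p_E/E$ decreases. Since $\partial_Ep_E=(c^2x^4+2\sigma^2Ex)^{-1/2}$, rescaling $x$ gives $\partial_EW_E(\infty)=B(2c\sigma^2E)^{-1/3}$. Hence
\begin{equation}
 W_E(\infty)=\tfrac32(KE)^{2/3}.
 \label{eq:Winf}
\end{equation}

We may assume that $\eta$ is small. Put $E_*=1/K$, and fix $x_0$ so large that $W_{E_*}(x_0)>\frac32-\eta$ and $2/(cx_0)<\eta K$. A word is called a \emph{nucleus} from the first time that $x^w\ge x_0$.

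Let $\Phi=\Phi_E$ be the entire solution, given by a power series, of
\begin{equation}
 \frac{\sigma^2}{2\lambda}\,x\Phi''+cx^2\Phi'=\lambda E\Phi,\qquad\Phi(0)=0,\quad\Phi'(0)=1 .
 \label{eq:Phi}
\end{equation}
The product $\Phi'(x)e^{\lambda cx^2/\sigma^2}$ increases while $\Phi>0$. So $\Phi'\ge e^{-\lambda cx^2/\sigma^2}$ and $\Phi>0$ for all $x>0$. The ratio $q=\Phi'/(\lambda\Phi)$ solves
\[
 \frac{\sigma^2x}{2\lambda}\,q'=E-cx^2q-\tfrac12\sigma^2xq^2 .
\]
Here $p_E$ is a strict subsolution because $p_E'<0$, and $p_E+1/(\lambda x)$ is a strict supersolution because $xp_E'+2p_E>0$. Near zero $q$ lies between the two, so
\[
 p_E\le q\le p_E+\frac1{\lambda x}\qquad(x>0).
\]
Integrating the upper bound gives $\Phi\le xe^{\lambda W_E}$. As $\lambda W_E(\lambda^{-2})=O(1)$, we get $bx\le\Phi\le Cx$ on $[0,\lambda^{-2}]$. Integrating the lower bound from $\lambda^{-2}$, and using Eq.~\eqref{eq:Phi} and its derivative, we obtain uniformly on $(0,x_0+1]$
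\begin{equation}
 \Phi(x)=xN^{W_E(x)+o(1)},\qquad x\Phi'\le C\lambda\Phi,\qquad x|\Phi''|+x^2|\Phi'''|=\tO(\Phi).
 \label{eq:Phibounds}
\end{equation}

\subsection{The first nucleus}

Let $\zeta$ be the first time after $t_0$ at which $V^*\ge N^{0.6}$, or $\tau=(1+2\eta)K$, or one of three \emph{exceptional events} occurs:
\begin{equation}
 \text{there are more than }N^{3\eta}\text{ nuclei},\qquad
 \gamma>N^{-1/2},\qquad\int_{t_0}^t|g|\ge\lambda^{-1/4}.
 \label{eq:safeguards}
\end{equation}
Before $\zeta$ we have $\mu=O(N^{-0.4})$ and $\chi^w=O(N^{0.3})$. If $V^w\ge N^{0.3}$, the errors in Eqs.~\eqref{eq:drift} and \eqref{eq:cov} are $\tO(N^{-0.55}V^w)$ and $\tO(N^{-0.15}V^w)$. For such a word with $x^w<x_0$, Taylor's formula and Eqs.~\eqref{eq:Phi} and \eqref{eq:Phibounds} give
\[
 \Bigl|\cL\Phi(x^w)-\frac{\lambda E}{t_N}\Phi(x^w)\Bigr|\le\dot\Theta\,\Phi(x^w),\qquad
 \Theta(t)=C\lambda\int_{t_0}^t\bigl(|g|+N^{-0.54}\bigr)=O(\lambda^{3/4}).
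\]
If $V^w<N^{0.3}$, then $\Phi'$ and $\Phi''$ are $\tO(1)$ near $x^w$, and the left side is $\tO(N^{-0.4}V^w/J)$. By Lemma~\ref{lem:small}, the sum of these last errors has expected time integral $\tO(N^{0.4})$.

Define
\[
 F_E^\pm=\sum_w\Phi_E(x^w)\,e^{-\lambda E\tau\pm\Theta},
\]
where each summand is frozen at $\zeta$ or when its word becomes a nucleus. At time $t_0$ both sums lie between $bt_N$ and $Ct_N$. Up to a total drift error of expectation $N^{0.4+o(1)}$, $F_E^-$ is a supermartingale and $F_E^+$ is a submartingale. For each fixed $E$, the maximal inequality therefore gives $\sup F_E^-\le\lambda t_N$ w.h.p. By Eq.~\eqref{eq:Phibounds}, up to time $\zeta$,
\begin{align}
 \#\{\text{nuclei}\}&\le N^{1/2+E\tau-W_E(x_0)+o(1)},\label{eq:count}\\
 \sum_wx^wN^{W_E(x^w)}&\le N^{1/2+E\tau+o(1)}\qquad\text{until the first nucleus.}\label{eq:upper}
\end{align}
With $E=E_*$, Eq.~\eqref{eq:count} shows that no nucleus appears before $\tau=(1-\eta)K$, and that the first exceptional event does not occur.

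\paragraph*{The other exceptional events.}
Let $Q=N^2\gamma$, so that $\cL Q=\sum_w[2V^w\cL V^w+\Gamma(V^w)]$. The cubic term $2c(V^w)^3/N$ contributes $O(Q/t_N)$ from words with $x^w<x_0$, and $O(N^{3\eta+0.8})$ from nuclei. The errors in Eq.~\eqref{eq:drift} contribute $\tO(N^{0.9})$. Hence
\[
 \cL Q\le CN+C(t_N^{-1}+|g|)Q .
\]
The integral of $t_N^{-1}+|g|$ up to $\zeta$ is bounded, so $\EE Q(\zeta)=O(Nt_N)=o(N^{3/2})$. This excludes the second event w.h.p. Next, Eq.~\eqref{eq:g} gives $\EE\int_{t_0}^\zeta\|n-\rho\|_2^2=O(t_N/N)$. By the Cauchy--Schwarz inequality $\EE\int_{t_0}^\zeta|g|=O(\lambda^{-1/2})$, which excludes the third event.

\paragraph*{A nucleus appears on time.}
Take $E=\theta^3E_*$ with $0<\theta<1$, and stop at the first nucleus or at $\zeta$. We show that the martingale part of $F_E^+$ is negligible. By Eq.~\eqref{eq:upper}, every word has either $x^w\le1/\lambda$ or $W_{E_*}(x^w)-E_*\tau\le\frac12+o(1)$. The difference $W_E-\theta^3W_{E_*}$ increases in $x$, so by Eq.~\eqref{eq:Winf} it is at most $\frac32(\theta^2-\theta^3)$. In both cases, therefore,
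\[
 W_E(x^w)-E\tau\le\kappa_\theta+o(1),\qquad\kappa_\theta=\tfrac32\theta^2-\theta^3\in\bigl(0,\tfrac12\bigr).
\]
One interaction changes the weights of at most $2L$ words. The Cauchy--Schwarz inequality and Eqs.~\eqref{eq:Phibounds} and \eqref{eq:upper} now give
\[
 \Gamma(F_E^+)\le\frac{N^{o(1)}}J\sum_wx^wN^{2(W_E(x^w)-E\tau)}\le\frac{N^{1/2+\kappa_\theta+o(1)}}J .
\]
The time integral of this bound is $o(t_N^2)$. We stop also if $F_E^-$ or $F_{E_*}^-$ exceeds $\lambda t_N$, and apply Doob's inequality. It shows that w.h.p.\ $F_E^+\ge bt_N$ throughout, that is,
\[
 \sum_wx^wN^{W_E(x^w)}\ge N^{1/2+E\tau-o(1)} .
\]
Compare this with Eq.~\eqref{eq:upper} for a value $E'<E$. Since $W_E-W_{E'}$ increases in $x$,
\[
 \tau\le\frac{W_E(\infty)-W_{E'}(\infty)}{E-E'}+o(1).
\]
By Eq.~\eqref{eq:Winf}, the quotient tends to $K$ as $E',E\uparrow E_*$. So w.h.p.\ the first nucleus appears before $\tau=(1+\eta)K$.

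\paragraph*{The nucleus grows.}
Let $w$ be the first nucleus, born at time $t'$. While $V^w\ge x_0J/2$ and $t<\zeta$,
\[
 \cL(N/V^w)=-c+O(t_N|g|)+o(1),\qquad\Gamma(N/V^w)=O(t_N/\lambda).
\]
Thus w.h.p.\ $N/V^w=t_N/x_0-c(t-t')+o(t_N)$ on this interval. In particular $V^w$ does not fall to $x_0J/2$. Since $N/V^w$ is positive, $\zeta-t'\le2t_N/(cx_0)<\eta Kt_N$. The only remaining cause of $\zeta$ is that some word $a$ has reached $V^a\ge N^{0.6}$.

\subsection{Only one word escapes}

We show that w.h.p.\ every other word has weight below $N^{0.58}$ at time $\zeta$. Let $\Psi$ be the even function with $\Psi(0)=0$ and
\[
 \Psi'(D)=\frac{3c}{\sigma^2}\int_0^De^{c(y^2-D^2)/\sigma^2}\,dy,
 \qquad\text{so that}\qquad cD\Psi'+\tfrac12\sigma^2\Psi''=\tfrac32c .
\]
For large $|D|$ we have $\Psi'=3/(2D)+O(|D|^{-3})$. Hence $\Psi=\frac32\ln(1+|D|)+O(1)$, and $\Psi'$, $\Psi''$, $\Psi'''$ and $D\Psi'$ are bounded.

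For two words $w\ne u$, put $y=V^w/\sqrt N$, $y'=V^u/\sqrt N$, $D=y-y'$ and
\[
 \Xi=\ln(1+y)+\ln(1+y')-\Psi(D).
\]
Before $\zeta$, the error in Eq.~\eqref{eq:drift} is $o(1)$ and the error in Eq.~\eqref{eq:cov} is $o(\sqrt N)$. In time units of $\sqrt N$, the main terms give $D$ a drift $c(y+y')D$ and a variance rate $\sigma^2(y+y')$. They give the two logarithms a total drift of at most $c(y+y')$. Therefore
\[
 \sqrt N\,\cL\Xi\le-\tfrac12c\,(y+y')+C\sqrt N|g|+o(1+y+y'),\qquad
 \sqrt N\,\Gamma(\Xi)\le C(y+y').
\]
It follows that for a small $\kappa>0$, depending only on $(\pi,\phi)$,
\[
 \cL e^{\kappa\Xi}\le C(N^{-1/2}+|g|)\,e^{\kappa\Xi}.
\]
The prefactor has bounded integral up to $\zeta$.

Number the nuclei in order of appearance. For each pair of numbers, apply this inequality from the stopping time at which the later nucleus appears. At that time one of $y,y'$ is $O(\sqrt\lambda)$ and the other exceeds it by at most $|D|$, so $\Xi\le O(\ln\lambda)$. If at time $\zeta$ one weight has reached $N^{0.6}$ and the other is at least $N^{0.58}$, then
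\[
 \Xi\ge\bigl(0.1+0.08-\tfrac32\cdot0.1\bigr)\lambda-O(1)=0.03\lambda-O(1).
\]
By Markov's inequality, this happens for some pair with probability at most $N^{6\eta-0.03\kappa+o(1)}$. That tends to zero when $\eta$ is small.

\subsection{Growth of the leader}

Put $m=N^{0.58}$ and continue from $\zeta$. Stop when $V^a$ leaves $(N^{0.6}/2,N^{0.9})$, when another weight exceeds $2m$, or after a time $2N^{0.4}/c$. Until then $\gamma\le(V^a/N)^2+Cm/N$ and $\mu\le2V^a/N$. Proposition~\ref{prop:dilute} gives
\[
 \cL V^a=(c+o(1))\frac{(V^a)^2}N,\qquad
 |\cL V^w|=\tO\Bigl(m\Bigl(\frac{V^a}N\Bigr)^2+\frac{m^2}N+1\Bigr)\quad(w\ne a).
\]
The process $N/V^a$ starts at $(1+o(1))N^{0.4}$, has drift $-c+o(1)$, and has total variance $O(N^{0.6})$. So w.h.p.\ neither the lower exit nor the time limit is reached.

The first drift formula also gives $\EE\int(V^a/N)^2dt=O(N^{-0.1})$, so w.h.p.\ this integral is at most $N^{-0.05}$. The total drift of each other word is then $o(m)$. Its martingale part is $\tO(N^{0.49})$ by Eq.~\eqref{eq:noise}. Hence no other weight reaches $2m$, and $V^a$ reaches $N^{0.9}$. The bounds on $I_{t_2}$ follow because each $V^w$ varies by $\tO(\chi^w)$ over a window. This proves Proposition~\ref{prop:nucleation}.\qed

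\section{Mean-field theory of one word against many}
\label{sec:meanfield}

We continue to assume $\Lambda>0$, which implies $\delta>0$. After time $t_2$ a single word $a$ faces many rare ones. The inventory hierarchy then reduces to a monotone system.

\subsection{Monotonicity}

Describe an agent by $(i,k)$, where $i\in\{0,1\}$ records whether it holds $a$ and $k$ is its inventory size. Let $\nu$ be the empirical distribution of these states. Put $s=S^a/N=\nu(i/k)$ and $h=H^a/N=\nu(i)$. If in-inventory interactions on words other than $a$ are neglected, an agent follows the Markov chain $Q_{s,h}$ with the five moves below. Each move uses a fresh uniform variable $U\in(0,1)$.
\begin{enumerate}
\item At rate $\phi$, go to $(\one\{U<s\},1)$.
\item At rate $\phi$, go to $(\one\{U<i/k\},1)$.
\item At rate $\delta$, go to $(1,1)$ if $U<is$.
\item At rate $\delta$, go to $(1,1)$ if $U<ih/k$.
\item At rate $\epsilon$, go to $(1,k+1-i)$ if $U<s$, and to $(i,k+1)$ otherwise.
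\end{enumerate}
Moves 1, 3 and 5 describe listening, and moves 2 and 4 describe speaking.

Order the states by $(i,k)\succeq(i',k')$ when $i\ge i'$ and $k\le k'$. For fixed $U$, each move is increasing in the state and in $(s,h)$. The observables $i/k$ and $i$ are increasing as well. Move 1 erases the past, so after a time $t$ the chain with fixed $(s,h)$ is within $2e^{-\phi t}$ in $\ell^1$ of its unique stationary law $\nu_{s,h}$.

\subsection{An exact identity}

The next lemma shows that the leader cannot stall when $R\ge0$. Put $\hat h(s)=s/(1-r+rs)$.

\begin{lemma}
\label{lem:sub}
Let $\Lambda>0$. There is $s_0>0$, with $s_0=1$ if $R\ge0$, such that for every $s_1<s_0$ and some $b=b(s_1)>0$,
\[
 \nu_{s,\hat h(s)}(i/k)\ge s+bs^2,\qquad\nu_{s,\hat h(s)}(i)\ge\hat h(s)+bs^2\qquad(0<s\le s_1).
\]
\end{lemma}

\begin{proof}
Write $h=\hat h(s)$, $\bar s=1-s$, $p=r\bar s$ and $d=2\phi+\epsilon\bar s+\delta s$. Let $x_k$ and $y_k$ be the stationary probabilities of $(1,k)$ and $(0,k)$. Put $D=\sum_kx_k/k-s$ and $H=\sum_kx_k$. The balance equations are
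\begin{gather*}
 (1+\phi)y_1=\phi(2\bar s-D),\qquad y_k=y_1p^{k-1},\\
 (d+\delta h)x_1=\phi(2s+D)+\delta sH+\delta h(s+D),\\
 (d+\delta h/k)x_k=\epsilon\bar sx_{k-1}+\epsilon sy_{k-1}\qquad(k\ge2).
\end{gather*}
Summing the $y_k$ gives $H=h+\phi D/(2\phi+\epsilon s)$. It therefore suffices to prove $D\ge bs^2$.

Let $G(z)=\sum_kx_kz^k/k$, and define $\mathcal DG=(d-\epsilon\bar sz)G'+\delta hG/z$. The equations for $x_k$ become
\begin{equation}
 \mathcal DG=s\Bigl[2\delta h+\frac{2\phi}{1-pz}\Bigr]+D\psi(z),\qquad
 \psi(z)=\phi+\delta h+\frac{\delta\phi s}{2\phi+\epsilon s}-\frac{\phi rsz}{1-pz}.
 \label{eq:ode}
\end{equation}
For every $f\in C^1[0,1]$ with $f(0)=0$, an integrating factor gives
\[
 f(1)=\int_0^1\omega\,\mathcal Df\,dz,\qquad
 \omega(z)=\frac1{d-\epsilon\bar sz}\exp\Bigl(-\int_z^1\frac{\delta h\,dy}{y(d-\epsilon\bar sy)}\Bigr)>0 .
\]
For $f(z)=z$ we have $\mathcal Df\ge2\phi+\delta s+\delta h>\psi\ge0$. Hence $0\le\int\omega\psi<1$.

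Now let $\ell(z)=(1-p)/(1-pz)$ and take $f=sz\ell$, so that $f(1)=s$. We have
\[
 (z\ell)'=\frac{\ell^2}{1-p},\qquad d-\epsilon\bar sz=(1+\phi)(1-pz)-(1-\pi)s,\qquad
 \frac{2\phi}{1-pz}=(1+\phi-\epsilon h)\ell .
\]
The first two relations give $\mathcal Df=s[(1+\phi)\ell-(1-\pi)h\ell^2+\delta h\ell]$. Subtracting this from Eq.~\eqref{eq:ode} and using the third yields
\begin{equation}
 \mathcal D(G-f)=sh\,(1-\ell)\bigl[R+(1-\pi)(1-\ell)\bigr]+D\psi .
 \label{eq:identity}
\end{equation}
Integration against $\omega$ gives
\[
 D\Bigl(1-\int_0^1\omega\psi\,dz\Bigr)=sh\,\mathcal I(s),\qquad
 \mathcal I(s)=\int_0^1\omega\,(1-\ell)\bigl[R+(1-\pi)(1-\ell)\bigr]dz .
\]
As $h\ge s$, we get $D\ge s^2\mathcal I(s)$ whenever $\mathcal I(s)\ge0$.

The function $\mathcal I$ is continuous on $[0,1)$. If $R\ge0$, it is positive there, because $\ell<1$ for $z<1$ and $R$ and $1-\pi$ are not both zero. At $s=0$ we have $\omega=[(1+\phi)(1-rz)]^{-1}$. The integrals of $1$, $\ell$ and $\ell^2$ against $dz/(1-rz)$ are then $v_1$, $1$ and $1-r/2$. This gives $\mathcal I(0)=(1-r)\Lambda/(1+\phi)>0$, so in every case $\mathcal I$ is positive on some interval $[0,s_0)$.
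\end{proof}

Equation~\eqref{eq:identity} contains both critical lines. Its bracket is nonnegative for all $s$ and $z$ exactly when $R\ge0$, and its integral at $s=0$ has the sign of $\Lambda$.

\subsection{Takeover in the finite population}

Fix $s_1<s_0$. We show that w.h.p.\ $s$ reaches $s_1$ before time $t_2+N^{0.15}$. Let
\[
 S^\circ=\sum_{w\ne a}S^w=N(1-s),\qquad\theta(t)=N^{-0.4}\bigl[1+N^{-0.2}(t-t_2)\bigr].
\]
Let $t_3$ be the first time after $t_2$ at which $s\ge s_1$, or $t=t_2+N^{0.15}$, or $S^w\ge\theta S^\circ$ for some $w\ne a$. On $I_{t_2}$ we have $S^w<\theta S^\circ$ by Proposition~\ref{prop:nucleation}. From the start of that window until $t_3$, every $w\ne a$ has $H^w\le N^{0.61}$. Each agent therefore takes part in in-inventory interactions on words other than $a$ at rate $\tO(N^{-0.39})$.

\paragraph*{The other words stay rare.}
Let $Y^w(i,k)$ count the holders of $w\ne a$ in state $(i,k)$. Then
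\[
 \cL Y^w=\mathcal B(t)Y^w+S^w\mathbf b(t)+\tO(N^{-0.39}H^w).
\]
The operator $\mathcal B(t)$ performs move 5 and kills at rate $2\phi+\delta i(s+h/k)$. The vector $\mathbf b(t)\ge0$ has mass $2\phi$ at $(0,1)$ and mass $\epsilon\nu(i,k)$ at $(i,k+1)$. Neither depends on $w$. Apply Eq.~\eqref{eq:duhamel} to $Y^w$ and to $\sum_{w\ne a}Y^w$, and sum the coordinates with weights $1/k$. We obtain
\[
 S^w(t)=\int_{I_t}\mathcal K(t,t')S^w(t')\,dt'+\tO(N^{0.305}),\qquad
 S^\circ(t)=\int_{I_t}\mathcal K(t,t')S^\circ(t')\,dt'+\tO(N^{0.61}),
\]
with the same kernel $\mathcal K$. The mass that enters at $(0,1)$ and stays there gives $\mathcal K(t,t')\ge2\phi e^{-2(t-t')}$. Before $t_3$ we have $S^w<\theta S^\circ$ and $S^\circ\ge(1-s_1)N$. Hence, at $t=t_3$,
\[
 S^w(t)-\theta(t)S^\circ(t)\le-\int_{I_t}\mathcal K(t,t')\bigl[\theta(t)-\theta(t')\bigr]S^\circ(t')\,dt'+\tO(N^{0.305})
 \le-bN^{0.4}+\tO(N^{0.305})<0 .
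\]
So $t_3$ is not caused by another word.

\paragraph*{The leader advances.}
Up to $t_3$ the drift of $\nu$ is $\nu Q_{s,h}+\tO(N^{-0.39})$ in $\ell^1$. By Eq.~\eqref{eq:duhamel}, $\nu(t)$ is within $\tO(N^{-0.39})$ of the law of the chain started from $\nu(t_-)$ and driven by the realized path of $(s,h)$.

Let $s'\le s_1$ be at least a fixed multiple of $N^{-0.1}$. Suppose that $(s,h)\ge(s',\hat h(s'))$ coordinatewise on $[t_-,t)$. Monotone coupling and Lemma~\ref{lem:sub} give
\begin{equation}
 s(t)\ge s'+\tfrac12bs'^2,\qquad h(t)\ge\hat h(s')+\tfrac12bs'^2,
 \label{eq:step}
\end{equation}
because $N^{-0.39}\ll s'^2$. Consequently, once the hypothesis holds on a window it cannot fail at any later jump, and Eq.~\eqref{eq:step} holds from then until $t_3$. Since $\hat h$ is Lipschitz, after a further time $L+1$ the hypothesis holds with $s'$ replaced by $s'+b's'^2$, for a constant $b'>0$.

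By Proposition~\ref{prop:nucleation} and $h\ge s$, the hypothesis holds on $I_{t_2}$ with $s'=(1-r)^2N^{-0.1}/2$. After $O(N^{0.1})$ repetitions $s'$ would exceed $s_1$. Hence $t_3=t_2+\tO(N^{0.1})$ and $s(t_3)\ge s_1$.

At $t_3$ the word $a$ is held by at least $s_1N$ agents. Before $(1-\eta)Kt_N$ every word has only $\tO(\sqrt N)$ holders. As $\eta$ is arbitrary, Theorem~\ref{thm:main}(c) follows.\qed

\section{Consensus and fragmentation}
\label{sec:final}

\subsection{Stability of consensus}

Fix a word $a$. Assign the value $0$ to the inventory $\{a\}$, the value $1$ to $\{w\}$ and the value $f_2>0$ to $\{a,w\}$, for every $w\ne a$. Assign $f_3>0$ to every other inventory, including the empty one. Let $Y$ be the total value of the population. It has bounded jumps, which occur at rate $O(Y)$.

Interactions between two agents of nonzero value have total rate $O(Y^2/N)$. Hence
\[
 \cL Y=\sum_{j:\,P_j\ne\{a\}}\mathfrak d(P_j)+O(Y^2/N),
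\]
where $\mathfrak d(P)$ is the drift produced by one agent with inventory $P$ among agents holding $\{a\}$. The rules give
\[
 \mathfrak d(\{w\})=\epsilon(2f_2-1),\qquad
 \mathfrak d(\{a,w\})=\phi(1-2f_2)-\tfrac12f_2R .
\]

\paragraph*{Proof of Theorem~\ref{thm:main}(a).}
Let $R>0$ and take $f_2$ slightly below $1/2$, so that both expressions are negative. An agent of the last class collapses to $\{a\}$ as a listener at rate at least $\phi$, and otherwise stays in that class when it listens. It increases $Y$ by at most $2$ when it speaks. So $\mathfrak d\le2-\phi f_3=-1$ if $f_3=3/\phi$. There is therefore $\eta_0>0$ such that $\cL Y\le-bY$ whenever $Y\le\eta_0N$.

Take $a$ to be the leader and $s_1$ close to one. At time $t_3$ at most $2(1-s_1)N$ agents have an inventory other than $\{a\}$. By the maximal inequality, $Y$ later exceeds $\eta_0N$ with probability $O(1-s_1)$. The probability that it neither does so nor vanishes within a further time $t$ is at most $CNe^{-bt}$. Thus consensus is reached by time $t_3+O(\ln N)$, except with probability $O(1-s_1)+o(1)$. Letting $s_1\uparrow1$ gives the upper bound on $t_c$. The lower bound follows from part~(c).\qed

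\paragraph*{Proof of Theorem~\ref{thm:main}(b).}
Let $R<0$ and take $f_2$ slightly above $1/2$, so that both expressions are positive. An agent of the last class transmits a word other than $a$ at rate at least $1/2$, and this gives its listener a value of at least $f_2$. So $\mathfrak d\ge f_2/2-2f_3>0$ if $f_3=f_2/8$. Hence $\cL Y\ge bY$ for $Y\le\eta_0N$, with some $\eta_0>0$.

For small $\kappa>0$ it follows that $\cL e^{-\kappa Y}\le0$ in this range, while $\cL e^{-\kappa Y}\le CNe^{-\kappa\eta_0N}$ outside it. Initially $Y\ge f_3(N-1)$. The probability that $Y$ vanishes by time $t$ is therefore at most
\[
 e^{-\kappa f_3(N-1)}+CNt\,e^{-\kappa\eta_0N}.
\]
A union bound over the $N$ possible words completes the proof.\qed

\subsection{Coexistence of many words}

We prove Theorem~\ref{thm:main}(d). Now $c<0$. Fix $0<\eta<0.01$ and put $m=N^{1/2+\eta}$. Suppose that $V^*$ first reaches $N^{1/2+2\eta}$ at a time $t_*\le N^A$. We derive a contradiction from the bounds of Sec.~\ref{sec:micro}.

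Before $t_*$ the error in Eq.~\eqref{eq:drift} is $o(1)$. Apply Eq.~\eqref{eq:exp} with $\theta=L$ to $\ln\max(V^w,\sqrt N/2)$. On any interval $[t',t]\subset[t_0,t_*]$ that starts at an interaction time and on which $V^w\ge\sqrt N$, we get
\begin{equation}
 \Bigl|\ln\frac{V^w(t)}{V^w(t')}-\int_{t'}^t\Bigl(\frac{cV^w}N+g\Bigr)\Bigr|\le1+\tO(N^{-1/2})(t-t').
 \label{eq:log}
\end{equation}

Consider the last upcrossing of the level $m$ by $V^*$ before $t_*$, and the first later time at which $V^*\ge9m$. Between these times some word climbs from $m+O(1)$ to $9m$ without falling below $m$. By Eq.~\eqref{eq:log}, there is a time $t''$ during this climb at which $g\ge|c|m/(2N)$. At $t''$ we have $V^*\le9m$, and Eq.~\eqref{eq:g} gives $\sum_w(V^w)^2\ge Nm/L_1$, where $L_1$ is a power of $\lambda$. Words of weight below $(1-r)m/(2L_1)$ account for at most half of this lower bound. So for another power $L_2\ge2$ of $\lambda$, at least $N/(mL_2)$ words satisfy $V^w\ge V^*/L_2$ at time $t''$.

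Each of these words satisfies $V^w\ge V^*/(20L_2)$ until $t_*$. Otherwise, at the first violation, some word $u$ has $V^u/V^w>20L_2$. Go back to the last time at which this ratio rose above $L_2$. From then on $V^u-V^w\ge V^w\ge m/(21L_2)$, because $V^*\ge m$. Subtract Eq.~\eqref{eq:log} for $w$ from the same equation for $u$. The common rate $g$ cancels, and the negative drift $c(V^u-V^w)/N$ dominates the error $\tO(N^{-1/2})$. The logarithm of the ratio has therefore increased by at most $2$. But it has increased by at least $\ln20-o(1)>2$.

At $t_*$ the total weight is thus at least $N^{1+\eta}/(20L_2^2)$, which contradicts $\sum_wV^w\le N/(1-r)$. Hence w.h.p.\ $H^w\le LN^{1/2+2\eta}$ for every word up to time $N^A$. Since every agent holds a word after time $L$, this also gives $N_d\ge N^{1/2-2\eta}/L$.

For the upper bound on $N_d$, apply Lemma~\ref{lem:small} with the thresholds $1,2,4,\dots$ up to $N^{1/2-3\eta}$. Every surviving word has weight at least $1/L$. The number of surviving words below the last threshold therefore has expected time integral $\tO(N)$. At any time, at most $CN^{1/2+3\eta}$ words lie above that threshold. As $N_d$ does not increase after time $L$, averaging over $[t_0,\sqrt N/2]$ and using Markov's inequality shows that w.h.p.\ $N_d\le N^{1/2+4\eta}$ from time $\sqrt N/2$ on. Since $\eta$ and $A$ are arbitrary, part~(d) follows.\qed

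\section{Discussion and outlook}
\label{sec:discussion}

For constant rates with $0<\phi<1$, Theorem~\ref{thm:main} settles the question of universality raised in Ref.~\cite{source}. The whole ordered region has the exponent $3/2$, with the same logarithmic correction. As long as a change of decoding temperature keeps the rates in that region, it acts on the leading term only through $K(\pi(T),\phi(T))$. Within this model, an effective exponent near $2$ in the ordered region is a finite-size effect.

The dependence on $R$ also differs from what the two-word equations suggest. The amplitude $K$ stays finite as $R\downarrow0$, so when $N\to\infty$ is taken first there is no critical slowing down at leading order. The reason is that almost all the time is spent waiting for one word to escape. That wait is controlled by $\Lambda$, which is still positive at $R=0$. The role of $R$ is to decide whether the escaping word can finish.

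The second line refines the description of the fragmented region. For example, the rates $(\pi,\phi)\approx(0.30,0.04)$ reported for \texttt{phi3:14b} at $T=2$~\cite{source} lie between the two lines. A large population with these constant rates produces a word of macroscopic support in about $KN^{3/2}/\sqrt{\ln N}$ steps, yet needs exponentially long to agree.

Our results have definite limits. They are asymptotic, and we do not claim that they are accurate at $N\approx150$. The measured rates of an LLM vary during a run, which the constant-rate model ignores. The edge $\phi=0$, which contains the deterministic NG, is not covered, and $K$ diverges as $\phi\to0$ at fixed $\pi>1/3$. On the line $\pi=\pi_c$ we determine when one word reaches any fraction $s<1$ of the population, but not when its last rival disappears. The behaviour on $\pi=\pi_\infty$ and the number of words that survive between the two lines remain open. For the latter, the numerical results at $\phi=0$~\cite{beta} suggest a sequence of further transitions.

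\appendix
\section{Proof of Proposition~\ref{prop:dilute}}
\label{app:dilute}

\paragraph*{Out-inventory drift.}
Call an in-inventory interaction a \emph{collision}. It is convenient to count the pairs $i=j$ as collisions in which nothing happens. Collisions have total rate $\sum_uS^uH^u/N=\tO(N\gamma)$, and a given agent takes part in them at rate $\tO(\mu)$.

Let $\cL_0$ be the drift obtained by applying the out-inventory rule to all $N^2$ pairs, with repeated words counted by multiplicity. Then $\cL-\cL_0$ comes from collisions only. Let $X_k^{uw}$ count the agents with $k$ words who hold both $u$ and $w$, for $u\ne w$. Define
\[
 (\sU X)_k=X_{k-1},\qquad\mathcal A=\epsilon\sU-(1+\phi),\qquad
 \mathcal MX=\mathcal AX+(1+\phi)\rho\sum_kX_k/k .
\]
When no inventory is empty,
\begin{align}
 \cL_0n&=\mathcal A(n-\rho),\label{eq:L0n}\\
 \cL_0X^w&=\mathcal MX^w+\epsilon S^w\sU(n-\rho),\label{eq:L0X}\\
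 \cL_0X^{uw}&=\mathcal AX^{uw}+\frac\epsilon N\sU(S^uX^w+S^wX^u).\label{eq:L0XX}
\end{align}
Collisions add $\tO(\gamma)$ to the first equation and $\tO(\mu V^w)$ to the other two, in $\ell^1$. The semigroup of $\mathcal A$ has norm at most $e^{-2\phi t}$ on $\ell^1$ and on $\ell^2$.

Put $\xi_k=k\rho_k$. Summing the series in Eq.~\eqref{eq:v} gives
\begin{equation}
 \langle v,\rho\rangle=1,\qquad\langle v,\xi\rangle=\vartheta,\qquad
 \sum_k\xi_k=\frac1{1-r},\qquad\sum_k\xi_kv_{k+1}=\frac1{2(1-r)} .
 \label{eq:sums}
\end{equation}
It follows that $\mathcal M\xi=0$ and $\langle v,\mathcal MX\rangle=0$ for all $X$.

Interactions that transmit $w$ have rate at most $S^w$ and change $V^w$ by $O(1)$. In any other interaction, a holder with $k$ words changes its contribution by at most $v_k$. Hence $\Gamma(V^w)\le CV^w$. Transmitting $w$ to a non-holder who accepts it raises $V^w$ by at least $1$, so $\Gamma(V^w)\ge\phi S^w/2$.

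\paragraph*{Initial stage and slow variation.}
While empty inventories exist, we include the coordinate $n_0$ and set $\rho_0=0$. Invention moves mass from size $0$ to size $1$ at an additional rate $\epsilon$. The size dynamics under $\cL_0$ is still that of a Markov chain with stationary law $\rho$ and a reset at rate $2\phi$. Invention also adds $O(1)$ to the drift and variance rate of each word. Since $\gamma\le C\mu=O(N^{-0.1})$, Eq.~\eqref{eq:duhamel}, started at time zero when $t<L$, gives
\[
 \|n-\rho\|_1\le2e^{-2\phi t}+\tO(N^{-0.1}).
\]
Hence $\cL V^w\le[Ce^{-2\phi t}+\tO(N^{-0.1})]V^w+C$. By Gronwall's inequality and Eq.~\eqref{eq:noise}, the supremum $\bar V$ of $V^w$ on $[0,t_0]$ obeys $\bar V=\tO(1+\sqrt{\bar V})$. Thus $\bar V=\tO(1)$.

For $t\ge L$ the same bounds give $|\cL V^w|=\tO(N^{-0.1}V^w)$. By Eq.~\eqref{eq:noise}, there is a power $L_0$ of $\lambda$ such that $V^w+L_0$ varies by at most a factor two on any window after time $L$. Using this in Eq.~\eqref{eq:duhamel} for $n$, we obtain for $t\ge2L$
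\[
 \|n-\rho\|_1=\tO(N^{-1/2}+\gamma),\qquad|\cL V^w|=\tO(\mu V^w).
\]
For $t\ge t_0$, Eq.~\eqref{eq:noise} then shows that $V^w$ varies by $\tO(\chi^w)$ on $I_t$.

\paragraph*{Profile of a word.}
In the coordinates $v_kX_k$, the operator $\mathcal M$ generates a Markov chain. Its jump rate from any $k$ to $1$ is at least $2\phi v_1/(kv_k)\ge2\phi(1-r)$. So $e^{t\mathcal M}$ contracts exponentially in the norm $\sum_kv_k|X_k|$ on the subspace $\langle v,X\rangle=0$. Apply Eq.~\eqref{eq:duhamel} to $X^w-V^w\xi/\vartheta$. The forcing is $\tO(\mu V^w)$ and the noise is $\tO(1+\sqrt{V^w})$. Since $v_k\ge1/L$ for $k\le L$, and the tail of $\xi$ beyond $L$ is negligible,
\begin{equation}
 \|X^w-V^w\xi/\vartheta\|_1=\tO(\chi^w).
 \label{eq:profile}
\end{equation}
In particular $H^w\le CV^w+\tO(1)$. The collision term in the drift of $n$ is therefore $O(\gamma)+\tO(1/N)$. With Eq.~\eqref{eq:L0n} and the fact that $n$ has total variance rate $O(1/N)$, this proves the second bound in Eq.~\eqref{eq:g}.

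\paragraph*{Drift.}
There are three contributions to $\cL V^w$, apart from the pairs $i=j$, which contribute $O(H^w/N)=\tO(\mu)$. First, Eqs.~\eqref{eq:L0X} and \eqref{eq:profile} give
\[
 \cL_0V^w=g_0V^w+\tO(\mu\chi^w),\qquad g_0=\frac\epsilon\vartheta\langle v,\sU(n-\rho)\rangle .
\]
As $v\in\ell^2$, we have $|g_0|\le C\|n-\rho\|_2$.

Second, consider a collision on $w$ with speaker size $k$ and listener size $l$. The true mean change of $V^w$ is $\pi(2v_1-v_k-v_l)$, whereas $\cL_0$ assigns $\phi(2v_1-v_k-v_l)+\epsilon(2v_{l+1}-v_l)$. These collisions have rate $X^w_kX^w_l/(kN)$. By Eq.~\eqref{eq:sums},
\[
 \sum_{k,l}\rho_k\xi_l\bigl[\delta(2v_1-v_k-v_l)-\epsilon(2v_{l+1}-v_l)\bigr]=\Lambda .
\]
By Eq.~\eqref{eq:profile}, the contribution is $c(V^w)^2/N+\tO(\mu\chi^w)$.

Third, collisions on other words contribute
\begin{equation}
 -\frac1N\sum_{u\ne w}\sum_kX_k^{uw}\Bigl[\frac{\delta v_k}kH^u+(\delta v_k+\epsilon v_{k+1}-\epsilon v_k)S^u\Bigr].
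 \label{eq:companions}
\end{equation}
Freeze the weights $\omega_u=V^u(t_-)$ at the start of the window, and put $Z=\sum_{u\ne w}\omega_uX^{uw}$. With $\chi^*=\max_u\chi^u$, we have the elementary bounds
\[
 (1+V^w)\chi^*\le CV^*\chi^w,\qquad(V^*)^2\le N\chi^*,\qquad N\gamma\le CV^*,\qquad\sum_u\chi^u\le CN .
\]
By Eq.~\eqref{eq:profile} and slow variation, $H^u$ and $S^u$ equal fixed multiples of $\omega_u$ up to $\tO(\chi^u)$. Hence expression~\eqref{eq:companions} equals $\langle z,Z\rangle/N+\tO(\mu\chi^w)$ for a fixed bounded sequence $z$.

The same facts and Eq.~\eqref{eq:L0XX} show that throughout $I_t$
\[
 \cL Z=\mathcal AZ+\frac{2\epsilon}{\vartheta^2}\,N\gamma(t)V^w(t)\,\sU\xi+\tO(V^*\chi^w).
\]
Here collisions affect $Z$ at rate $\tO(\mu V^w)$, each by $\tO(V^*)$. The vector $Z$ jumps at rate at most $2H^w$, so its noise on the window is also $\tO(V^*\chi^w)$. Equation~\eqref{eq:duhamel} gives
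\[
 Z(t)=\frac{2\epsilon}{\vartheta^2}\,N\gamma V^w(-\mathcal A)^{-1}\sU\xi+\tO(V^*\chi^w).
\]
Thus expression~\eqref{eq:companions} is $c'\gamma V^w+\tO(\mu\chi^w)$ for a constant $c'$. Setting $g=g_0+c'\gamma$ proves Eq.~\eqref{eq:drift} and the first bound in Eq.~\eqref{eq:g}.

\paragraph*{Covariance.}
For $u\ne w$, Eqs.~\eqref{eq:L0XX} and \eqref{eq:duhamel} give $\|X^{uw}\|_1=\tO(\chi^w)$. Interactions that change both $V^w$ and $V^u$ have rate at most $2\|X^{uw}\|_1+2H^wH^u/N=\tO(\chi^w)$. This proves Eq.~\eqref{eq:cov} for $u\ne w$.

For $u=w$ we may discard collisions and meetings of two holders, at a cost $\tO(\mu V^w)$. Enumerating the remaining events, and using Eq.~\eqref{eq:profile} and the bound on $n-\rho$, we find that $\Gamma(V^w)$ equals $V^w/\vartheta$ times
\[
 \sum_k\xi_k\Bigl[\frac\phi k(2v_1-v_k)^2+\phi\Bigl(2-\frac1k\Bigr)v_k^2+\epsilon(v_k-v_{k+1})^2\Bigr]+\epsilon\sum_l\rho_lv_{l+1}^2,
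\]
up to $\tO(\chi^w)$. Since $\epsilon\rho_k=(1+\phi)\rho_{k+1}$, this expression equals
\[
 4\phi v_1(v_1-1)-2\phi v_1^2+2(1+\phi)\sum_k\xi_kv_k(v_k-rv_{k+1}).
\]
The last sum is $\langle v,\rho\rangle=1$ by Eq.~\eqref{eq:v}. The total is $2+2\phi(v_1-1)^2=\Sigma$, which completes the proof.\qed

\end{document}
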